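# CONTACT SHAPE OPTIMIZATION BEYOND LIPSCHITZ BOUNDARIES: THE SHARP MODULUS OF CONTINUITY

Claude

*Autonomous unpublished manuscript*

*Abstract.* We optimize the contact boundary of a linearly elastic body in $\mathbb R^N$, $N\ge2$, supported by a flat rigid foundation with given (Tresca) friction. The admissible boundaries are graphs satisfying a uniform cone condition where they meet the lateral wall, and the body is clamped away from the design region. The usual bound on the slopes is replaced by a concave modulus of continuity $\omega$. For non-zero friction, optimal shapes exist for all loads and all feasible problems with lower semicontinuous cost and constraint functionals if and only if $\int_0^1\omega(r)^3r^{-3}\,dr<\infty$. In the Hölder scale this means an exponent greater than $2/3$. If there is no friction and no horizontal body force in the design region, every modulus is allowed. Under the hypotheses of the existence theorem, finite element approximations converge on subsequences for continuous costs without state constraints.

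*Keywords*: shape optimization, contact problems, reciprocal variational formulation, rough boundaries, Korn's inequality

*MSC 2020*: 49Q10, 49J45, 74M10, 74M15

## Introduction

The stresses between an elastic body and its support can be controlled through the shape of the contact boundary. Haslinger [6] treated this problem for plane bodies with given friction, using the reciprocal variational formulation, whose unknowns are the contact stresses. His Theorem 2.1 gives an optimal shape for lower semicontinuous cost and constraint functionals, provided that the admissible boundaries are equi-Lipschitz graphs.

The same geometrical hypothesis is used in [7], and in [8], where the friction depends on the slip. Other developments concern discretized Coulomb friction [2] and shape derivatives [3], [10]. Rougher admissible boundaries are known to work for scalar equations [9] and for traction-free boundaries in plane elasticity [4]. We know of no such result for elastic contact, where two obstacles appear:

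(a) Korn's inequality fails on Hölder domains (see [1]), so it cannot be used to truncate a displacement and restore non-penetration;

(b) the elastic energy need not control the tangential displacement on the boundary, on which the friction acts.

We show that the first obstacle can always be overcome, since the part of an admissible displacement which has to be truncated satisfies a Korn inequality of its own. The second obstacle is real. A beam heuristic indicates its size: a tooth of width $r$ and length $\omega(r)$ is deflected by friction through a distance of order $\omega(r)^3/r^2$. Summation over all scales suggests the condition
$$\int_0^1\frac{\omega(r)^3}{r^3}\,dr<\infty. \tag{0.1}$$
We prove that (0.1) is necessary and sufficient for the existence theorem to hold on the class of boundaries with modulus $\omega$, in every dimension. Sufficiency follows from a more general criterion, which also covers integral constraints on the slope and the slip-dependent friction of [8].

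Two restrictions are made throughout. We keep a cone condition at the edge of the contact boundary, that is, at two points when $N=2$. Also, unlike [6], we do not let the clamped part of the boundary move with the design. For such clamping, Theorem 2.1 of [6] is contained in the case $N=2$, $\omega(r)=C_1r$.

Section 1 extends the reciprocal formulation to continuous boundaries. Section 2 contains the existence results and Section 3 their finite element counterpart. The necessity of (0.1) is proved in Section 4.

## 1. Reciprocal variational formulation on rough domains

Let $B=(0,1)^{N-1}$ and $\hat\Omega=B\times(0,\gamma)$. We write points as $X=(x,y)$ with $x\in B$, and vectors as $v=(v_T,v_N)$ with $v_T\in\mathbb R^{N-1}$. Distances in $B$ are taken in the maximum norm.

Fix $0<C_0<\gamma_0<\gamma$ and $C_1>0$. Let $\mathscr C$ be the set of continuous functions $\alpha\colon\overline B\to[0,C_0]$ satisfying the *edge condition*
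$$\alpha(x)\le\alpha(x_0)+C_1|x-x_0|\qquad\forall x_0\in\partial B,\ x\in\overline B. \tag{1.1}$$
The body occupies $\Omega(\alpha)=\{(x,y)\in\hat\Omega\mid y>\alpha(x)\}$. Its contact boundary $\Gamma(\alpha)$ is the graph of $\alpha$, and the foundation is $\{y\le0\}$. The body is clamped on a fixed, non-empty, relatively open set $\Gamma_u\subset\partial\hat\Omega\cap\{y>\gamma_0\}$. Put
$$\Gamma_P(\alpha)=\big(\partial\hat\Omega\cap\{y>\alpha(x)\}\big)\setminus\Gamma_u,\qquad \Omega_0=B\times(C_0,\gamma).$$
We denote the norm of $L^2(\Omega(\alpha))$ by $\|\cdot\|_\alpha$, uniform convergence by $\rightrightarrows$, and boundary values by $v^\alpha(x)=v(x,\alpha(x))$. We fix a smooth function $\chi(y)$ equal to $1$ near $[0,C_0]$ and to $0$ for $y\ge\gamma_0$.

The data are:

- a symmetric, uniformly positive definite elasticity tensor $\Lambda$ with coefficients in $L^\infty(\hat\Omega)$;
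- loads $F\in L^2(\hat\Omega)^N$ and $P\in L^2(\partial\hat\Omega)^N$;
- a friction bound $g\in L^2(B)$, $g\ge0$.

Let $\mathbb V$ be the space of *Lipschitz* vector fields on the closure of $\hat\Omega$ which vanish on $\Gamma_u$. With $\varepsilon(v)$ the symmetric gradient, define
$$a_\alpha(u,v)=\int_{\Omega(\alpha)}\Lambda\varepsilon(u):\varepsilon(v),\qquad L_\alpha(v)=\int_{\Omega(\alpha)}F\cdot v+\int_{\Gamma_P(\alpha)}P\cdot v,$$
$$\mathscr J_\alpha(v)=\tfrac12a_\alpha(v,v)+\int_Bg|v_T^\alpha|\,dx-L_\alpha(v),$$
$$K(\alpha)=\{v\in\mathbb V\mid v_N^\alpha\ge-\alpha\},\qquad m(\alpha)=\inf_{K(\alpha)}\mathscr J_\alpha .$$

The admissible contact stresses form the set
$$\mathbf\Lambda=\{\mu=(\mu_T,\mu_N)\mid \mu_T\in L^2(B)^{N-1},\ |\mu_T|\le g,\ \mu_N\ge0\text{ a finite measure on }\overline B\}.$$
We write $\langle\mu,v\rangle_\alpha=\int\mu_T\cdot v_T^\alpha\,dx+\int v_N^\alpha\,d\mu_N$. The notation $\mu_n\rightharpoonup\mu$ means weak convergence in $L^2$ of the tangential parts and weak-$*$ convergence of the normal parts.

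Let $\Sigma(\alpha)$ consist of the pairs $(\tau,\mu)$ such that $\mu\in\mathbf\Lambda$, $\tau$ is a symmetric tensor field in $L^2(\hat\Omega)$ vanishing outside $\Omega(\alpha)$, and
$$\int_{\hat\Omega}\tau:\varepsilon(v)=L_\alpha(v)+\langle\mu,v\rangle_\alpha\qquad\forall v\in\mathbb V. \tag{1.2}$$
The *reciprocal formulation* is
$$(\mathscr R(\alpha))\qquad\text{minimize}\quad \mathscr S_\alpha(\tau,\mu)=\frac12\int_{\hat\Omega}\Lambda^{-1}\tau:\tau+\int\alpha\,d\mu_N\quad\text{over }\Sigma(\alpha).$$
Its statement requires neither Korn's inequality nor a trace theorem.

**Lemma 1.1.** *Let $\alpha\in\mathscr C$ and $m(\alpha)>-\infty$. Then $(\mathscr R(\alpha))$ has exactly one solution $(\sigma(\alpha),\lambda(\alpha))$, and the minimum equals $-m(\alpha)$.*

*Proof.* We use the Fenchel–Rockafellar theorem [5, Chapter III, Theorem 4.1]. Let $A$ be a bounded linear operator, $L$ a bounded linear functional and $\Psi$ a convex function which is finite and continuous at some point $Av_0$. If $\inf_v\{\Psi(Av)-L(v)\}$ is finite, then it equals $-\min\{\Psi^*(p)\mid A^*p=L\}$.

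Take $Av=(\varepsilon(v),v_T^\alpha,v_N^\alpha)\in L^2(\Omega(\alpha))\times L^2(B)\times C(\overline B)$. Let $\Psi$ be the sum of the elastic energy, the friction term and the indicator function of the unilateral constraint. It is continuous at $A(\chi e_N)$. The value $\Psi^*(\tau,-\mu)$ is $\mathscr S_\alpha(\tau,\mu)$ for $\mu\in\mathbf\Lambda$ and $+\infty$ otherwise, while $A^*(\tau,-\mu)=L_\alpha$ is (1.2).

The minimizing $\tau$ is unique by strict convexity. It determines $\mu$, as one sees by inserting $v=\chi(y)\zeta(x)$ into (1.2). $\square$

*Remark 1.1.* For Lipschitz $\alpha$, the set $K(\alpha)$ is dense in its usual $H^1$ counterpart, so $m(\alpha)$ is the energy of the usual weak solution $u$. The stress $\Lambda\varepsilon(u)$ and the contact stress of $u$ satisfy (1.2), and the contact conditions give $\mathscr S_\alpha=-m(\alpha)$ for this pair. Thus $\lambda(\alpha)$ is the contact stress denoted by $\lambda_g$ in [6].

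**Lemma 1.2.** *Let $\alpha_n\rightrightarrows\alpha$ in $\mathscr C$, $(\tau_n,\mu_n)\in\Sigma(\alpha_n)$ and $\limsup\mathscr S_{\alpha_n}(\tau_n,\mu_n)\le M<\infty$. Then, on a subsequence, $\tau_n\rightharpoonup\tau$ in $L^2(\hat\Omega)$ and $\mu_n\rightharpoonup\mu$, where $(\tau,\mu)\in\Sigma(\alpha)$ and $\mathscr S_\alpha(\tau,\mu)\le M$. If $\mathscr S_\alpha(\tau,\mu)=M$, then $\tau_n\to\tau$ strongly.*

*Proof.* The $\tau_n$ are bounded because $\int\alpha_n\,d\mu_{n,N}\ge0$. The choice $v=\chi e_N$ in (1.2) bounds the masses of $\mu_{n,N}$. Hence weak limits exist, and $\tau$ vanishes below $\Gamma(\alpha)$.

Since $v^{\alpha_n}\rightrightarrows v^\alpha$ for $v\in\mathbb V$, equation (1.2) passes to the limit. So does $\int\alpha_n\,d\mu_{n,N}$. The remaining part of $\mathscr S$ is the square of a Hilbert norm on $L^2(\hat\Omega)$, which gives the last two assertions. $\square$

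## 2. Contact shape optimization with rough admissible boundaries

Let $\mathscr U\subset\mathscr C$ be compact in $C(\overline B)$, and let $E_0,\dots,E_s$ be functionals with values in $(-\infty,+\infty]$. We consider the problem
$$(\mathbb P)\qquad\begin{cases}\text{minimize } E_0(\alpha,\sigma(\alpha),\lambda(\alpha))\ \text{ over }\alpha\in\mathscr U,\\ \text{subject to } E_j(\alpha,\sigma(\alpha),\lambda(\alpha))\le0,\quad j=1,\dots,s.\end{cases}$$
It is called *feasible* if some $\alpha\in\mathscr U$ satisfies the constraints.

**Definition 2.1.** We write $(\alpha_n,\tau_n,\mu_n)\to(\alpha,\tau,\mu)$ if $\alpha_n\rightrightarrows\alpha$, $\tau_n\to\tau$ strongly in $L^2(\hat\Omega)$ and $\mu_n\rightharpoonup\mu$.

Our hypothesis on the functionals is:

$(\mathbb A)$ each $E_j$ is sequentially lower semicontinuous for this convergence on the set of triples with $\alpha\in\mathscr U$ and $(\tau,\mu)\in\Sigma(\alpha)$.

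*Remark 2.1.* For a convergent sequence of such triples, (1.2) applied to $\chi v$ shows that $\langle\mu_n,v\rangle_{\alpha_n}\to\langle\mu,v\rangle_\alpha$, uniformly over Lipschitz fields with $\|v\|_{H^1(\hat\Omega)}\le1$. This implies the convergence of contact stresses used in [6].

The roughness of a boundary and the intensity of the horizontal forces near it are measured by
$$o_\alpha(x,r)=\max_{x'\in\overline B,\ |x'-x|\le r}\alpha(x')-\alpha(x),\qquad w(x)=g(x)^2+\int_0^{C_0}|F_T(x,y)|^2dy .$$
Note that $w\in L^1(B)$. In place of a bound on the slopes we assume
$$(\mathbb D)\qquad \lim_{R\to0+}\ \sup_{\alpha\in\mathscr U}\int_Bw(x)\int_0^R\frac{o_\alpha(x,r)^3}{r^3}\,dr\,dx=0 .$$

**Theorem 2.1.** *Let the compact set $\mathscr U\subset\mathscr C$ satisfy $(\mathbb D)$. Then $(\mathscr R(\alpha))$ is uniquely solvable for every $\alpha\in\mathscr U$, and $\alpha\mapsto(\alpha,\sigma(\alpha),\lambda(\alpha))$ is continuous on $\mathscr U$ in the sense of Definition 2.1. Every feasible problem $(\mathbb P)$ satisfying $(\mathbb A)$ has a solution.*

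By a *modulus* we mean a continuous, concave, non-decreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. It defines the compact class
$$\mathscr U_\omega=\{\alpha\in\mathscr C\mid|\alpha(x)-\alpha(x')|\le\omega(|x-x'|)\ \ \forall x,x'\in\overline B\}.$$

**Theorem 2.2.** *Fix $\Lambda$, a friction bound $g\not\equiv0$ and a modulus $\omega$. The following statements are equivalent:*

(i) *for all loads, $(\mathscr R(\alpha))$ is solvable for every $\alpha\in\mathscr U_\omega$, and every feasible problem $(\mathbb P)$ on $\mathscr U_\omega$ satisfying $(\mathbb A)$ has a solution;*

(ii) *$\omega$ satisfies (0.1).*

*In particular, for $\omega(r)=Cr^\kappa$, $0<\kappa\le1$, statement* (i) *holds exactly when $\kappa>2/3$.*

The proof of Theorem 2.1 rests on four lemmas, in which its hypotheses are assumed. The constants $c$ do not depend on $\alpha\in\mathscr U$ or on $v\in\mathbb V$.

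We use Korn's inequality on Lipschitz subdomains: $\|v\|_{H^1(\Omega(\beta))}\le c\|\varepsilon(v)\|_\beta$ for $v\in\mathbb V$, uniformly over equi-Lipschitz $\beta\colon\overline B\to[0,C_0]$ (see [7], [11]). It has two consequences.

First, let $\eta>0$. By compactness there is a finite family of Lipschitz functions $\beta$ such that each $\alpha\in\mathscr U$ satisfies $\alpha\le\beta\le\min\{\alpha+\eta,C_0\}$ for one of them. Hence
$$\|v\|_{H^1(\Omega(\alpha+\eta))}\le c_\eta\|\varepsilon(v)\|_\alpha. \tag{2.1}$$

Second, the function
$$\alpha^*(x)=\min\Big\{C_0,\ \min_{x_0\in\partial B}\big(\alpha(x_0)+C_1|x-x_0|\big)\Big\}$$
has Lipschitz constant $C_1$. By (1.1), $\alpha^*\ge\alpha$, with equality on $\partial B$. A scaled vertical reflection across its graph therefore gives $\tilde v\in\mathbb V$ with
$$\tilde v=v\ \text{ in }\overline{\Omega(\alpha^*)}\supset\Omega_0\cup\Gamma_P(\alpha),\qquad\|\tilde v\|_{H^1(\hat\Omega)}\le c\|\varepsilon(v)\|_\alpha. \tag{2.2}$$

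The first lemma applies the identity behind Korn's first inequality to a truncation. It does not use $(\mathbb D)$.

**Lemma 2.1.** *For $v\in K(\alpha)$, let $\psi=\max\{-v_N-y,0\}$ in $\Omega(\alpha)$ and $\psi=0$ elsewhere in $\hat\Omega$. Then*
$$\|\psi\|_{H^1(\hat\Omega)}\le c\,(1+\|\varepsilon(v)\|_\alpha).$$

*Proof.* The unilateral condition makes $\psi$ vanish on $\Gamma(\alpha)$, so $\psi$ is Lipschitz in $\hat\Omega$. Fix $i<N$. Almost everywhere in $\{\psi>0\}$,
$$\partial_N\psi=-1-\varepsilon_{NN}(v),\qquad\partial_Nv_i=2\varepsilon_{iN}(v)+\partial_i\psi, \tag{2.3}$$
and $\nabla\psi=0$ a.e. elsewhere. The first relation bounds $\partial_N\psi$ in $L^2$. It also bounds $\psi$, which vanishes for $y=0$.

Put $z=v_i-\tilde v_i$. With $\nu$ the outer normal, integration by parts gives
$$\int_{\hat\Omega}(\partial_i\psi\,\partial_Nz-\partial_N\psi\,\partial_iz)=\int_{\partial\hat\Omega}\psi\,(\nu_i\partial_N-\nu_N\partial_i)z .$$
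The derivative on the right is tangential, and $z=0$ on the relatively open part of $\partial\hat\Omega$ where $\psi>0$. So the right-hand side is zero. Using (2.3), we obtain (with no summation)
$$\int_{\hat\Omega}|\partial_i\psi|^2=\int_{\Omega(\alpha)}\partial_i\psi\,\big(\partial_N\tilde v_i-2\varepsilon_{iN}(v)\big)+\int_{\Omega(\alpha)}\partial_N\psi\,\big(\varepsilon_{ii}(v)-\partial_i\tilde v_i\big).$$
Young's inequality and (2.2) finish the proof. $\square$

Next we compare boundary values with the interior averages
$$A^\alpha_\eta v(x)=\frac1\eta\int_\eta^{2\eta}v(x,\alpha(x)+t)\,dt .$$
The argument is a pointwise relative of the weighted Korn inequalities of [1].

**Lemma 2.2.** *There is a function $\delta(\eta)$, tending to $0$ as $\eta\to0+$, such that for small $\eta$, all $\alpha\in\mathscr U$ and all $v\in\mathbb V$,*
$$\int_Bg\,|v^\alpha-A_\eta^\alpha v|\,dx+|L_\alpha(v)-L_{\alpha+\eta}(v)|\le\delta(\eta)\|\varepsilon(v)\|_\alpha. \tag{2.4}$$
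*Moreover,*
$$\int_Bg\,|v^\alpha|\,dx+|L_\alpha(v)|\le c\|\varepsilon(v)\|_\alpha. \tag{2.5}$$

*Proof.* Let $f$ be the Hardy–Littlewood maximal function of $|\varepsilon(v)|1_{\Omega(\alpha)}$, and set
$$\Phi(x)=\|\varepsilon(v)\|_\alpha+\|f(x,\cdot)\|_{L^2(\mathbb R)} .$$
By the maximal theorem, $\|\Phi\|_{L^2(B)}\le c\|\varepsilon(v)\|_\alpha$. Put $t_0=\frac12\min\{1,\gamma-C_0\}$.

(i) Fix $x\in B$. Let $Q=I_1\times\dots\times I_{N-1}\times(0,1)$, where $I_i=(0,1)$ if $x_i\le1/2$ and $I_i=(-1,0)$ otherwise. For each of these finitely many cubes choose $\rho\in C_0^\infty(Q)$ with $\int\rho=1$ and $\int Z\rho(Z)\,dZ=0$. For $X=(x,y)$ define
$$V(X,r)=\int_Q\rho(Z)\,v(X+rZ)\,dZ .$$
This averaging reproduces affine fields. Hence each of $\partial_rV$, $r\partial_y^2V$ and $r\partial_r\partial_yV$ has the form $r^{-1}\int_Q\rho_1(Z)v(X+rZ)\,dZ$, with a fixed bounded $\rho_1$ orthogonal to affine functions.

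By the Korn–Poincaré inequality [13], the $L^1(Q)$ distance of a field from the rigid motions is at most $c$ times the $L^1(Q)$ norm of its strain. After scaling, this gives
$$|\partial_rV|+r|\partial_y^2V|+r|\partial_r\partial_yV|\le cf(X)\qquad\text{if }X+rQ\subset\Omega(\alpha). \tag{2.6}$$

(ii) Let $d$ be the inverse of $r\mapsto r+o_\alpha(x,r)$. It is increasing and $1$-Lipschitz, and $0<d(t)\le t$ for $t>0$. For $0<t\le t_0$ and $X_t=(x,\alpha(x)+t)$ we have
$$X_t+d(t)Q\subset\Omega(\alpha+d(t)).$$
Put $p(t)=V(X_t,d(t))$ and $q(t)=(\partial_yV)(X_t,d(t))$. Then $p(0+)=v^\alpha(x)$, and (2.6) yields, for a.e. $t$,
$$|p(t)-v(X_t)|\le ctf(X_t),\qquad|p'(t)-q(t)|\le cf(X_t),\qquad|q'(t)|\le c\frac{f(X_t)}{d(t)}. \tag{2.7}$$
Equicontinuity bounds $d(t_0)$ from below, uniformly in $x$ and $\alpha$. Thus $|q(t_0)|\le c\|\varepsilon(v)\|_\alpha$ by (2.1).

For $2\eta\le t_0$ define
$$k_\eta(x)=\int_0^{t_0}\frac{\min\{t,\eta\}^2}{d(t)^2}\,dt\ \ge\eta .$$
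Integrating (2.7) and using $d(t)\le t$, we find
$$\int_0^{2\eta}|p'|\,dt\le2\eta|q(t_0)|+c\int_0^{t_0}\frac{\min\{t,2\eta\}}{d(t)}f(X_t)\,dt\le c\sqrt{k_\eta(x)}\,\Phi(x).$$
The mean of $p$ over $(\eta,2\eta)$ differs from $A_\eta^\alpha v(x)$ by at most $c\sqrt\eta\,\Phi(x)$. Therefore
$$|p(t)-A_\eta^\alpha v(x)|\le c\sqrt{k_\eta(x)}\,\Phi(x),\qquad0<t\le2\eta. \tag{2.8}$$

(iii) If $d(t)\le R$, then $d(t)^{-2}\le\frac83\int_{d(t)}^{2R}r^{-3}dr$. Also, $d(t)\le r$ means $t\le r+o_\alpha(x,r)$. Fubini's theorem gives
$$k_\eta(x)\le\frac{t_0\eta^2}{R^2}+\int_0^{2R}\frac{(r+o_\alpha(x,r))^3}{r^3}\,dr .$$
Letting first $\eta\to0$ and then $R\to0$, we deduce from $(\mathbb D)$ that
$$\sup_{\alpha\in\mathscr U}\int_Bw\,k_\eta\,dx\to0. \tag{2.9}$$
Since $g^2\le w$, the estimate of the first term in (2.4) follows from (2.8) with $t\to0$ and the Cauchy–Schwarz inequality.

(iv) Fix $\eta_0$ for which the supremum in (2.9) is finite. For $\eta\le\eta_0$, (2.7) and (2.8) give
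$$\Big(\int_0^\eta|v(X_t)|^2dt\Big)^{1/2}\le c\sqrt\eta\,\Big(|A^\alpha_{\eta_0}v(x)|+\sqrt{k_{\eta_0}(x)}\,\Phi(x)\Big).$$
Multiply by $\sqrt w$, integrate over $B$ and use (2.1). It follows that the work of $F_T$ in $\{\alpha<y<\alpha+\eta,\ y<C_0\}$ is at most $c\sqrt\eta\,\|\varepsilon(v)\|_\alpha$.

The other contributions to $L_\alpha(v)-L_{\alpha+\eta}(v)$ involve only $v$ on $\Omega_0\cup\Gamma_P(\alpha)$ and $v_N$ on $\Omega(\alpha)$. Their $L^2$ norms are at most $c\|\varepsilon(v)\|_\alpha$, by (2.2) and $\partial_Nv_N=\varepsilon_{NN}(v)$. The $L^2$ norms of $F$ and $P$ over the layer tend to zero uniformly in $\alpha$, because its volume and lateral area are $O(\eta)$. This proves (2.4). Finally, (2.5) follows from (2.1) and (2.4) with a fixed $\eta$. $\square$

We can now transfer admissible displacements from varying domains to the limit domain.

**Lemma 2.3.** *Let $\alpha_n\rightrightarrows\alpha$ in $\mathscr U$, and let $v_n\in K(\alpha_n)$ with $\|\varepsilon(v_n)\|_{\alpha_n}$ bounded. On a subsequence, there are $z_n\in K(\alpha)$ such that $\varepsilon(z_n)$ converges in $L^2(\Omega(\alpha))$ and*
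$$\lim a_\alpha(z_n,z_n)\le\liminf a_{\alpha_n}(v_n,v_n), \tag{2.10}$$
$$\int_Bg\,|v_n^{\alpha_n}-z_n^\alpha|\,dx+|L_{\alpha_n}(v_n)-L_\alpha(z_n)|\to0. \tag{2.11}$$

*Proof.* (i) By (2.1) and a diagonal argument, we may assume that $v_n\rightharpoonup u$ in $H^1(\Omega(\beta))$ for every Lipschitz $\beta$ with $\alpha<\beta<\gamma$. Lower semicontinuity on these subdomains gives $\varepsilon(u)\in L^2(\Omega(\alpha))$ and
$$a_\alpha(u,u)\le\liminf a_{\alpha_n}(v_n,v_n).$$
By Lemma 2.1, the truncations belonging to $v_n$ converge weakly in $H^1(\hat\Omega)$. Their limit $\psi$ equals $\max\{-u_N-y,0\}$ in $\Omega(\alpha)$ and vanishes below $\Gamma(\alpha)$. Extend it by zero to $y<0$. The field $\hat u=u+\psi e_N$ has square integrable strain and satisfies $\hat u_N+y\ge0$ throughout $\Omega(\alpha)$.

(ii) We translate $\hat u$ and $\psi$ in opposite directions. For small $\eta>0$ put
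$$u_\eta(X)=\big[\hat u(X+\eta e_N)+\eta e_N\big]-\psi(X-\eta e_N)\,e_N .$$
Choose a Lipschitz function $\beta_\eta$ with $\alpha-\eta<\beta_\eta<\alpha$. Both terms belong to $H^1$ on the Lipschitz domain $\{\beta_\eta<y<\gamma_0\}$.

The last component of the bracket is at least $-y$. The bracket is therefore an $H^1$ limit of Lipschitz fields with the same property: approximate it by smooth fields and take the maximum of their last component with $-y$. The second term vanishes for $y<\alpha+\eta$, so it is an $H^1$ limit of Lipschitz fields vanishing on $\Gamma(\alpha)$. By Mazur's lemma, $(1-\chi)u$ is an $H^1$ limit of convex combinations of the fields $(1-\chi)v_n$.

Consequently, $\chi u_\eta+(1-\chi)u$ lies in the $H^1(\Omega(\alpha))$ closure of $K(\alpha)$. Let $\eta\to0$. Continuity of translations and a diagonal choice provide $z_n\in K(\alpha)$ with
$$\|\varepsilon(z_n-u)\|_\alpha\to0,\qquad z_n\to u\ \text{ in }H^1(\Omega(\beta))$$
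for every $\beta$ as in (i). This gives (2.10).

(iii) Fix a small $\eta>0$. By the compactness of the embedding and of the trace on Lipschitz subdomains, $A_\eta^{\alpha_n}v_n$ and $A_\eta^\alpha z_n$ both tend to $A_\eta^\alpha u$ in $L^2(B)$. Likewise, $L_{\alpha_n+\eta}(v_n)$ and $L_{\alpha+\eta}(z_n)$ both tend to $L_{\alpha+\eta}(u)$. By (2.4), the upper limit of the expression in (2.11) is at most $c\delta(\eta)$. Let $\eta\to0$. $\square$

**Lemma 2.4.** *The function $m$ is finite and continuous on $\mathscr U$.*

*Proof.* Since $0\in K(\alpha)$, estimate (2.5) gives $-c\le m\le0$ and bounds the strains of almost minimizers. Let $\alpha_n\rightrightarrows\alpha$.

If $v\in K(\alpha)$ and $t>0$, then $v+t\chi e_N\in K(\alpha_n)$ for large $n$. Letting $n\to\infty$ and then $t\to0$ yields $\limsup m(\alpha_n)\le m(\alpha)$.

For the converse, pass to a subsequence realizing $\liminf m(\alpha_n)$. Choose $v_n\in K(\alpha_n)$ with $\mathscr J_{\alpha_n}(v_n)\le m(\alpha_n)+1/n$. Lemma 2.3 gives
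$$m(\alpha)\le\lim\mathscr J_\alpha(z_n)\le\liminf m(\alpha_n).\qquad\square$$

*Proof of Theorem 2.1.* Unique solvability follows from Lemmas 1.1 and 2.4. If $\alpha_n\rightrightarrows\alpha$, then
$$\mathscr S_{\alpha_n}(\sigma(\alpha_n),\lambda(\alpha_n))=-m(\alpha_n)\to-m(\alpha).$$
Apply Lemma 1.2 with $M=-m(\alpha)$ to any subsequence. The limit solves $(\mathscr R(\alpha))$, and the stresses converge strongly. By uniqueness, the whole sequence converges in the sense of Definition 2.1.

By $(\mathbb A)$, the functions $\alpha\mapsto E_j(\alpha,\sigma(\alpha),\lambda(\alpha))$ are then lower semicontinuous on $\mathscr U$. The feasible set is compact and non-empty, so the cost attains its minimum there. $\square$

Since $o_\alpha(x,r)\le\omega(r)$ on $\mathscr U_\omega$, condition (0.1) implies $(\mathbb D)$ for all data. This proves (ii) $\Rightarrow$ (i) in Theorem 2.2. The converse is Theorem 4.1 below.

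*Example 2.1.* Let $g=0$, and let the body force be vertical for $y<C_0$, as gravity is. Then $w=0$, and Theorem 2.1 applies to every compact $\mathscr U\subset\mathscr C$.

*Example 2.2.* Let $N=2$, let $g$ and $F$ be bounded, and let $\mathscr U=\{\alpha\in\mathscr C\mid\|\alpha'\|_{L^p}\le C_2\}$ with $3/2<p\le3$. We have $o_\alpha(x,r)\le\int_{B\cap(x-r,x+r)}|\alpha'|$, so Young's convolution inequality gives $\int_Bo_\alpha(x,r)^3dx\le cr^{4-3/p}$. Hence $(\mathbb D)$ holds. In particular, a bound in $H^1(B)$ is enough.

*Example 2.3.* The weight and the elastic energy satisfy $(\mathbb A)$. So does $\|\mu_N-p_d\|_{L^p(B)}$ for $1<p\le\infty$ and a target $p_d\in L^p(B)$, with the value $+\infty$ if $\mu_N\notin L^p(B)$. This includes the peak pressure.

We turn to slip-dependent friction. Let $\Theta=\{\theta\in L^\infty(B)\mid0\le\theta\le1\}$ with its weak-$*$ topology, which is compact and metrizable. Consider the state problem with $g$ replaced by $\theta g$.

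By the parallelogram law, the strains of any minimizing sequence form a Cauchy sequence. By (2.5), the tangential boundary values have a limit $\xi(\alpha,\theta)$ in $L^1(g\,dx)$, independent of the sequence. This limit is the *slip*. Given a continuous function $\mathcal F\colon[0,\infty)\to[0,1]$, we call the solution of the reciprocal problem with bound $\theta g$ an *$\mathcal F$-state* if
$$\theta=1_{\{g>0\}}\,\mathcal F(|\xi(\alpha,\theta)|). \tag{2.12}$$

**Theorem 2.3.** *Let the compact set $\mathscr U\subset\mathscr C$ satisfy $(\mathbb D)$. Then every $\alpha\in\mathscr U$ has an $\mathcal F$-state. Under $(\mathbb A)$, problem $(\mathbb P)$ posed over all shapes and their $\mathcal F$-states has a solution whenever it is feasible.*

*Proof.* Let $(\alpha_n,\theta_n)\to(\alpha,\theta)$. Repeat the proof of Lemma 2.4 with the bounds $\theta_ng$, choosing $v_n$ so that its tangential boundary values are also within $1/n$ of $\xi(\alpha_n,\theta_n)$ in $L^1(g\,dx)$.

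The boundary values of the fields $z_n$ from Lemma 2.3 converge in $L^1(g\,dx)$ by (2.5). Hence $\int(\theta_n-\theta)g|z^\alpha_{n,T}|\,dx\to0$. It follows that the minimal energies converge and that $z_n$ is a minimizing sequence for $(\alpha,\theta)$. By (2.11), $\xi$ is continuous on $\mathscr U\times\Theta$. The inequalities $|\mu_{n,T}|\le\theta_ng$ pass to weak limits, so Lemma 1.2 gives the continuity of $(\sigma,\lambda)$ as before.

The right-hand side of (2.12) is thus a continuous map $\mathscr U\times\Theta\to\Theta$. For each $\alpha$ it has a fixed point, by the Schauder–Tychonoff theorem. The pairs satisfying (2.12) form a compact set on which the functionals are lower semicontinuous. $\square$

## 3. Approximation of $(\mathbb P)$

The convergence analysis of [6] uses uniformly regular meshes fitted to the shapes, together with a stability condition for the multipliers. Since our slopes are unbounded, we mesh the box instead. No stability condition will be needed.

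Let $\mathbb V_h\subset\mathbb V$ be the continuous piecewise linear fields on a regular family of triangulations of $\hat\Omega$, in which $\overline\Gamma_u$ is a union of faces. The interpolants of any $v\in\mathbb V$ converge to $v$ uniformly and in $H^1(\hat\Omega)$.

Let $\mathscr U^h\subset\mathscr U$ be such that each $\alpha\in\mathscr U$ is a uniform limit of some $\alpha_h\in\mathscr U^h$. Put
$$m_h(\alpha_h)=\inf\{\mathscr J_{\alpha_h}(v)\mid v\in K(\alpha_h)\cap\mathbb V_h\}\ge m(\alpha_h).$$
For piecewise linear $\alpha_h$ this is a convex program with finitely many constraints.

Assume $(\mathbb D)$. For small $h$, the interpolant of $\chi e_N$ equals $e_N$ in $\{y\le C_0\}$. The duality argument of Lemma 1.1 then provides a pair $(\sigma_h,\lambda_h)$ which satisfies (1.2) for $v\in\mathbb V_h$ and has
$$\mathscr S_{\alpha_h}(\sigma_h,\lambda_h)=-m_h(\alpha_h).$$
The multiplier $\lambda_h\in\mathbf\Lambda$ need not be unique. We choose any one and write $E^h(\alpha_h)=E_0(\alpha_h,\sigma_h,\lambda_h)$.

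**Lemma 3.1.** *If $\alpha_h\rightrightarrows\alpha$ as $h\to0+$, then $(\alpha_h,\sigma_h,\lambda_h)\to(\alpha,\sigma(\alpha),\lambda(\alpha))$.*

*Proof.* By Lemma 2.4,
$$\limsup\mathscr S_{\alpha_h}(\sigma_h,\lambda_h)\le-\lim m(\alpha_h)=-m(\alpha).$$
The proof of Lemma 1.2 applies with each test field replaced by its interpolant. Every weak limit therefore solves $(\mathscr R(\alpha))$, and the stresses converge strongly. $\square$

**Theorem 3.1.** *Assume $(\mathbb D)$ and $s=0$. Let $E_0$ be finite and continuous in the sense of Definition 2.1 on $\mathscr U\times L^2(\hat\Omega)^{N\times N}\times\mathbf\Lambda$. Let $\alpha_h^\circ$ minimize $E^h$ over $\mathscr U^h$ up to an error tending to zero. Then every sequence $h\to0+$ has a subsequence on which $\alpha_h^\circ$ converges uniformly to a solution of $(\mathbb P)$, with convergence of the corresponding states and costs.*

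*Proof.* By compactness, $\alpha_h^\circ\rightrightarrows\alpha^\circ$ on a subsequence. Given $\alpha\in\mathscr U$, choose $\alpha_h\in\mathscr U^h$ converging to it. Lemma 3.1 allows us to pass to the limit in $E^h(\alpha_h^\circ)\le E^h(\alpha_h)+o(1)$. Hence $\alpha^\circ$ is optimal. $\square$

## 4. Necessity of the condition on the modulus

When (0.1) fails, admissible roughness of vanishing amplitude can remove the friction completely. Denote by $m^0$, $\sigma^0$, $\lambda^0$ the quantities belonging to the frictionless problem.

**Theorem 4.1.** *Let the modulus $\omega$ violate (0.1), and let $F_T=0$ for $y<C_0$. Then $(\mathscr R(\alpha))$ is solvable for all $\alpha\in\mathscr U_\omega$, and there are Lipschitz functions $\alpha_n\in\mathscr U_\omega$ such that*
$$(\alpha_n,\sigma(\alpha_n),\lambda(\alpha_n))\to(0,\sigma^0(0),\lambda^0(0)). \tag{4.1}$$
*If $\lambda_T(0)\ne0$, then $(\mathbb P)$ has no solution on $\mathscr U_\omega$ for $s=0$ and the continuous cost*
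$$E_0(\alpha,\tau,\mu)=\int_B\alpha\,dx+\|\mu_T\|_{H^{-1}(B)} . \tag{4.2}$$
*For every $\Lambda$ and every $g\not\equiv0$ there are loads of this kind with $\lambda_T(0)\ne0$.*

The shapes are supplied by the following lemma. Its scales are selected as in Oskolkov's discretization of a modulus [12], and its test fields are Bernoulli–Euler bending modes.

**Lemma 4.1.** *Let $\omega$ violate (0.1). There are Lipschitz functions $\alpha_n\in\mathscr U_\omega$, $\alpha_n\rightrightarrows0$, with the following property. For each $\zeta\in C(\overline B)^{N-1}$ there are $z_n\in\mathbb V$, vanishing on $\Omega_0\cup\Gamma_P(\alpha_n)$, such that*
$$\|\varepsilon(z_n)\|_{\alpha_n}\to0,\qquad\sup_{\Omega(\alpha_n)}|z_{n,N}|\to0,\qquad z_{n,T}^{\alpha_n}\to\zeta\ \text{ in }L^2(B). \tag{4.3}$$

*Proof.* (i) *The scales.* By concavity, $\omega(r)/r$ is non-increasing. It tends to infinity as $r\to0$, since (0.1) fails. Fix $n\ge8$ and choose $r_1\le1/n$, a negative integer power of $2$, with
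$$\omega(r_1)\le C_0/n,\qquad r_1/\omega(r_1)\le n^{-2}.$$
Let $r_{k+1}$ be the largest such power $r$ satisfying
$$\omega(r)\le\frac{\omega(r_k)}n,\qquad\frac{\omega(r)}r\ge n\,\frac{\omega(r_k)}{r_k}. \tag{4.4}$$
One of these inequalities fails at $r=2r_{k+1}$. Hence, throughout $[r_{k+1},r_k]$, either $\omega(r)\le2n\,\omega(r_{k+1})$ or $\omega(r)/r\le2n\,\omega(r_k)/r_k$. In both cases
$$\int_{r_{k+1}}^{r_k}\frac{\omega(r)^3}{r^3}\,dr\le8n^3\Big(\frac{\omega(r_k)^3}{r_k^2}+\frac{\omega(r_{k+1})^3}{r_{k+1}^2}\Big).$$
Put $H_k=\omega(r_k)/8$ and $b_k=H_k^3/r_k^2$. Then $\sum b_k=\infty$, so we can choose $J$ with $S=\sum_{k\le J}b_k\ge n^5$.

(ii) *The shape.* Let $\phi$ be the periodic extension of $\max_i|2x_i-1|$ from $\overline B$. It takes values in $[0,1]$, has Lipschitz constant $2$, and equals $1$ on the boundaries of the unit cells. Define
$$\alpha_n(x)=\sum_{k=1}^JH_k\,\phi(x/r_k).$$
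For $|x-x'|=r$, the geometric progressions in (4.4) give
$$|\alpha_n(x)-\alpha_n(x')|\le\sum_{r_k\le r}H_k+2r\sum_{r_k>r}\frac{H_k}{r_k}\le\frac{\omega(r)}4+\frac{\omega(r)}2 .$$
Also $0\le\alpha_n\le C_0/n$. The function $\alpha_n$ takes its maximum at every point of $\partial B$, so (1.1) holds. Thus $\alpha_n\in\mathscr U_\omega$.

(iii) *Bending at one scale.* Fix $k\le J$ and a cell $D$ of the grid of step $r_k$, with centre $x_D$. On $D$, the coarser terms of $\alpha_n$ oscillate in total by at most $4H_k/n$, and the finer terms by at most $2H_k/n$. So there is a constant $y_D$ with
$$0\le\alpha_n(x)-y_D+H_k\big(1-\phi(x/r_k)\big)\le6H_k/n\qquad\text{on }\overline D. \tag{4.5}$$
In particular, $\alpha_n\ge y_D$ on $\partial D$ and $\alpha_n\ge y_D-H_k$ on $D$.

Fix a smooth $\vartheta\colon\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $f_D(y)=\vartheta(n(y_D-y)/H_k)$. On the part of $\Omega(\alpha_n)$ over $D$ define
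$$Z_k(x,y)=\big(\zeta(x_D)f_D(y),\ -\zeta(x_D)\cdot(x-x_D)f_D'(y)\big).$$
This field vanishes for $y\ge y_D$, hence at all points of $\overline{\Omega(\alpha_n)}$ over $\partial D$. The pieces therefore form a Lipschitz field on the Lipschitz domain $\Omega(\alpha_n)$. It vanishes on $\Omega_0\cup\Gamma_P(\alpha_n)$ and extends to an element of $\mathbb V$.

The only non-zero strain component is $\varepsilon_{NN}$. With $c$ depending only on $N$, $\zeta$ and $\vartheta$, we have in $\Omega(\alpha_n)$
$$|\varepsilon(Z_k)|\le cn^2\frac{r_k}{H_k^2}\,1_{\{y-\alpha_n<H_k\}},\qquad|Z_{k,N}|\le cn\frac{r_k}{H_k}\le\frac cn. \tag{4.6}$$
By (4.5), $f_D(\alpha_n(x))=1$ wherever $\phi(x/r_k)\le1-7/n$. The remaining subset of $B$ has measure at most $7N/n$. Hence $Z_{k,T}^{\alpha_n}\to\zeta$ in $L^2(B)$ as $n\to\infty$, uniformly in $k$.

(iv) *Combining the scales.* Put $z_n=S^{-1}\sum_{k\le J}b_kZ_k$. As a convex combination, it satisfies the last two assertions of (4.3).

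By (4.6), $b_k|\varepsilon(Z_k)|\le cn^2(H_k/r_k)1_{\{y-\alpha_n<H_k\}}$. The numbers $H_k/r_k$ grow at least by the factor $n$ at each step. So at every point the sum of these bounds is at most twice its largest term. Consequently,
$$\|\varepsilon(z_n)\|_{\alpha_n}^2\le\frac{cn^4}{S^2}\sum_{k\le J}\frac{H_k^2}{r_k^2}\,H_k=\frac{cn^4}S\le\frac cn.\qquad\square$$

*Proof of Theorem 4.1.* By Example 2.1 and Lemma 2.4, $m^0$ is finite and continuous on $\mathscr U_\omega$. Since $m\ge m^0$, Lemma 1.1 gives the solvability of $(\mathscr R(\alpha))$.

Take the shapes of Lemma 4.1, with states $(\sigma_n,\lambda_n)$. Then
$$\mathscr S_{\alpha_n}(\sigma_n,\lambda_n)\le-m^0(\alpha_n)\to-m^0(0).$$
By Lemma 1.2, every subsequence has a weak cluster point $(\tau,\mu)\in\Sigma(0)$ with $\mathscr S_0(\tau,\mu)\le-m^0(0)$. Inserting $z_n$ into (1.2) gives
$$\int_B\lambda_{n,T}\cdot z_{n,T}^{\alpha_n}\,dx=\int_{\Omega(\alpha_n)}\big(\sigma_n:\varepsilon(z_n)-F_Nz_{n,N}\big)-\int z_{n,N}^{\alpha_n}\,d\lambda_{n,N}.$$
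By (4.3), the right-hand side tends to zero. Thus $\int\mu_T\cdot\zeta\,dx=0$ for all $\zeta$, that is, $\mu_T=0$. The pair $(\tau,\mu)$ is then admissible for the frictionless reciprocal problem, and the energy bound makes it the solution. The last part of Lemma 1.2 and uniqueness give (4.1).

The cost (4.2) is continuous because $L^2(B)$ embeds compactly in $H^{-1}(B)$. By (4.1), its infimum is zero. A minimizer would have to satisfy $\alpha=0$ and $\lambda_T(0)=0$.

It remains to find loads with $\lambda_T(0)\ne0$. For $\alpha=0$ the classical $H^1$ theory applies, and the contact stress in $H^{-1/2}$ depends continuously on the load in the dual of $H^1$. Consider first the load $\ell(v)=a_0(\chi e_1,v)$. If its tangential contact stress vanished, the displacement $u$ would solve the frictionless problem, so $u=\chi e_1$. The friction law $\lambda_T\cdot u_T=-g|u_T|$ would then force $g=0$.

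Thus $\lambda_T(0)\ne0$ for the load $\ell$. This load is a bounded functional on $H^1(\Omega_0)^N$, so it is a norm limit of body forces in $L^2(\Omega_0)^N$. A sufficiently close body force, with $P=0$, has the required property. This completes the proofs of Theorems 4.1 and 2.2. $\square$

*Remark 4.1.* Necessity has been proved for the classes $\mathscr U_\omega$. We do not claim that $(\mathbb D)$ is necessary for every compact class, nor that the exponent $3/2$ in Example 2.2 is optimal.
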